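# Exact Online Learning for Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what can be recovered *exactly* about a Kernel Logistic Regression (KLR) classifier from a few random examples. Existing sparse methods approximate the dense classifier, and existing error distributions are asymptotic. We remove both approximations, for every bounded kernel and every data distribution.

First, with regularization $\lambda$, a classifier built on $O(1/\lambda^2)$ random examples on average outputs valid probabilities whose expectations equal those of dense KLR at every point. This number is independent of the size of the data set and optimal up to a logarithm. No finite number suffices for the SVM.

Second, an online learner can stop after finitely many examples and estimate the KLR score with an error that is *exactly* $\mathcal N(0,\eta)$. We determine the optimal expected number of examples as $\eta\to0$, including its leading constant, and attain it for all distributions at once. The constant is a global Kullback–Leibler quantity that can exceed the asymptotic variance. If the exact error law may have exponential tails, this gap disappears.

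## Introduction

KLR is used when a class probability is wanted along with a decision. Its drawback is that every training example enters the solution. Zhang et al. (2012) addressed this with *conservative* online algorithms, in which a Bernoulli variable decides whether an example becomes a support vector. They showed that this randomization largely preserves the risk bounds of stochastic gradient descent.

A risk bound says little about the probability reported at a given point. That probability is biased relative to the dense solution, and the law of its error depends on the unknown data distribution. Both defects seem unavoidable, because the KLR solution is a nonlinear function of all the data, including the examples that the learner never reads.

We show that both can be removed if the number of examples is also random. Let $f_P$ be the KLR solution under a distribution $P$, which may be a population or the uniform distribution on a large data set. We assume no model for the labels.

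1. **Lossless sparsity (Theorems 1 and 2).** The dense KLR probabilities are exactly the average of sparse probabilistic classifiers, each trained on a uniform subsample. The expected subsample size is $O(1/\lambda^2)$, and $\Omega(1/(\lambda^2\ln(1/\lambda)))$ is necessary. For the SVM, no finite bound is possible.
2. **An exact error law at no first-order cost (Theorem 3).** The score $f_P(\mathbf x)$ can be estimated with a known, nearly normal error law of variance about $\eta$, the same for all $P$. This takes at most $(V(P)+o(1))/\eta$ examples on average, where $V(P)$ is the asymptotic variance of batch KLR.
3. **The cost of exact normality (Theorem 4).** The error can be made exactly $\mathcal N(0,\eta)$. The optimal expected number of examples is $(T(P)+o(1))/\eta$, where
$$T(P)=\sup_{Q}\frac{(f_Q(\mathbf x)-f_P(\mathbf x))^2}{2\,\mathrm{KL}(P\|Q)}$$
and the supremum is over distributions with $0<\mathrm{KL}(P\|Q)<\infty$.

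The last two results give confidence intervals for KLR probabilities whose coverage equals the nominal level under every distribution. Their proofs use only smoothness and stability of $P\mapsto f_P(\mathbf x)$. To our knowledge, they are new even for the mean of a bounded random variable.

## Related Work

We discuss KLR first, and then the methods from statistics and simulation on which we build.

### Kernel Logistic Regression (KLR)

Sparse kernel classifiers have been obtained by greedy selection (Zhu and Hastie 2001), stochastic updating (Zhang et al. 2012; 2013), projection (Koppel et al. 2019), budget maintenance (Li and Liao 2024) and random subspaces (Della Vecchia et al. 2020). All of these approximate the dense solution. Randomized multilevel methods give unbiased estimates of solutions of stochastic programs (Blanchet and Glynn 2015). Those estimates are not confined to $[0,1]$, and their error law is unknown.

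The influence function of regularized kernel classifiers was derived by Christmann and Steinwart (2004), and their asymptotic normality by Hable (2012). Lin et al. (2024) show that the jackknife extends normal approximation to higher dimensions. Lou, Bresler, and Pananjady (2024) transform certain parametric models into others up to a small total variation error. Our transformation to the Gaussian model has zero error and starts from an arbitrary distribution.

### Sequential Estimation and Exact Simulation

Stein (1945) obtained an exact error law of prescribed scale for a normal mean by choosing the sample size from the data. Without normality, the procedure of Chow and Robbins (1965) is efficient, but its coverage is asymptotic. Romano and Wolf (2000) give conservative, asymptotically efficient intervals for bounded means. Huber (2017) obtains an exact law for the relative error of a Bernoulli mean. His method extends to bounded means, but does not adapt to their variance.

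Our closest technical predecessors are *Bernoulli factories* (Keane and O'Brien 1994), which turn a coin of unknown bias $q$ into one of bias $g(q)$. We borrow three ideas from this literature:

- monotone envelopes (Nacu and Peres 2005), in their reverse-martingale form (Łatuszyński et al. 2011);
- higher-order corrections, which link smoothness to sample size (Holtz, Nazarov, and Peres 2011);
- random truncation with a $[0,1]$-valued output (Koskela et al. 2025).

We apply them to an implicitly defined functional of an arbitrary distribution, and construct envelopes that attain the optimal constant. We also use the self-concordance of the logistic loss (Bach 2010), jackknife bias correction (Quenouille 1956) and empirical likelihood (Owen 2001). The constant $T(P)$ is analogous to the characteristic time of Garivier and Kaufmann (2016).

## Exact Learning for KLR

Let $\mathcal H_\kappa$ be a separable reproducing kernel Hilbert space with norm $|\cdot|$ and $\kappa(\mathbf x,\mathbf x)\le1$. Let $0<\lambda\le1$. We identify an example $(\mathbf x,y)$, $y\in\{\pm1\}$, with $z=y\kappa(\mathbf x,\cdot)$. Write $\ell(a)=\ln(1+e^{-a})$ and $\sigma(a)=1/(1+e^{-a})$. The KLR solution $f_P$ minimizes $\frac\lambda2|f|^2+\int\ell(\langle f,z\rangle)\,dP$. Equivalently,
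$$\lambda f_P=\int\sigma(-\langle f_P,z\rangle)\,z\,dP(z).\tag{1}$$
Its probabilities are $p_P(y|\mathbf x)=\sigma(yf_P(\mathbf x))$. For a test point $\mathbf x$ we write $\psi(P)=f_P(\mathbf x)$.

A learner receives iid examples $z_1,z_2,\dots$ from $P$, may randomize, and stops after an almost surely finite number $N$ of them. Wald's identity and data processing give the standard inequality
$$\mathrm{KL}(\text{law of the output under }P\,\|\,\text{its law under }Q)\le \mathrm E_P[N]\,\mathrm{KL}(P\|Q).\tag{2}$$

Let $P_m$ be the empirical distribution of $z_1,\dots,z_m$. Let $P_m^i$ be the same with $z_i$ left out, and let $\operatorname{avg}_i$ denote the average over $i\le m$. We use $\|\cdot\|$ for the total variation norm, with $\|P\|=1$, and $d$ for the 1-Wasserstein distance. The examples lie in a bounded separable space, so $d(P_m,P)\to0$ almost surely.

For a functional $F$, let $F'(P;z)$ and $F''(P;z)$ be the derivatives of $h\mapsto F(P+h(\delta_z-P))$ at $h=0$. Define
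$$BF(P)=\frac12\int F''(P;z)\,dP(z),\qquad F^{[m]}=F-\frac{BF}{m},\qquad V(P)=\int\psi'(P;z)^2\,dP(z).$$

**Lemma 1.** *For all distributions $P$ and $Q$:*

*(i) $|\psi(Q)-\psi(P)|\le\min\{\|Q-P\|/\lambda,\ 2d(P,Q)/\lambda^2\}$.*

*(ii) The map $\xi\mapsto\psi(P+\xi)$ extends holomorphically to complex measures with $\|\xi\|<\lambda/64$, where it stays within $1/32$ of $\psi(P)$.*

*(iii) Its differential in a direction $\xi$ of total mass zero is $\int\psi'(P;z)\,d\xi$. Moreover $|\psi'|\le2/\lambda$, $\int\psi'\,dP=0$, $V\le\lambda^{-2}$, and $V$ is continuous with respect to $d$.*

*Proof.* Strong convexity gives $\lambda|f_Q-f_P|\le|\int\sigma(-\langle f_P,z\rangle)z\,d(Q-P)|$. The integrand has norm at most 1. It is $(2/\lambda)$-Lipschitz, since $|f_P|\le1/\lambda$. This proves (i).

For real $a$ and complex $|b|\le1/2$, we have $\operatorname{Re}(1+e^{-a-b})\ge(1+e^{-a})/2$. Using $\sigma'(a)=\sigma(a)\sigma(-a)$, we obtain
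$$|\sigma(a+b)|\le2\sigma(a),\qquad|\sigma'(a+b)|\le4\sigma'(a)\le1,\qquad|\sigma''(a+b)|\le8\sigma'(a).\tag{3}$$
Let $H=\lambda I+\int\sigma'(\langle f_P,z\rangle)\,z\otimes z\,dP$ and $|v|_H=|H^{1/2}v|$. On the complexification of $\mathcal H_\kappa$, with $\langle\cdot,\cdot\rangle$ extended bilinearly, define
$$\Phi(v)=v+H^{-1}\Big(\int\sigma(-\langle f_P+v,z\rangle)z\,d(P+\xi)-\lambda(f_P+v)\Big).$$
Then $|\Phi(0)|_H\le\|\xi\|/\sqrt\lambda\le\sqrt\lambda/64$, and
$$H\,D\Phi(v)=\int\big[\sigma'(\langle f_P,z\rangle)-\sigma'(\langle f_P+v,z\rangle)\big]z\otimes z\,dP-\int\sigma'(\langle f_P+v,z\rangle)\,z\otimes z\,d\xi.$$

On the ball $|v|_H\le\sqrt\lambda/32$ we have $|v|\le1/32$. By (3) and Cauchy–Schwarz, $D\Phi(v)$ has norm at most $8|v|+\|\xi\|/\lambda\le1/2$ with respect to $|\cdot|_H$. Hence $\Phi$ is a contraction of this ball. Its fixed point $v$ is a uniform limit of holomorphic functions of $\xi$. When $P+\xi$ is a distribution, (1) shows that $f_P+v=f_{P+\xi}$. This proves (ii).

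Differentiating the fixed point equation gives
$$\psi'(P;z)=\big\langle\kappa(\mathbf x,\cdot),\,H^{-1}\big(\sigma(-\langle f_P,z\rangle)z-\lambda f_P\big)\big\rangle .$$
By (1), this is the centered version of a function bounded by $1/\lambda$. It is uniformly Lipschitz in $z$, and both $f_P$ and $H$ are continuous in $d$. This proves (iii). □

In particular, the tilted distribution $Q_\theta=(1+\theta\psi'(P;\cdot))P$ satisfies, uniformly in $P$ as $\theta\to0$,
$$\psi(Q_\theta)=\psi(P)+\theta V(P)+O(\theta^2),\qquad \mathrm{KL}(P\|Q_\theta)=\tfrac12\theta^2V(P)+O(|\theta|^3).\tag{4}$$

For $\rho\le1$, call $F$ *$(M,\rho)$-regular* at $P_m$ if $F(P_m+\xi)$ extends holomorphically, with modulus at most $M$, to all complex $\xi$ supported on the sample with $\|\xi\|<\rho$. The next lemma holds for every sample, with no exceptional event. Exactness depends on this.

**Lemma 2.** *Let $F$ be $(M,\rho)$-regular at $P_m$, and let $m\ge20/\rho$. Then $F'=O(M/\rho)$ on the sample. The functional $BF$ is $(O(M/\rho^2),\rho/2)$-regular, and $Q\mapsto\int F'(Q;z)^2dQ$ is $(O(M^2/\rho^2),\rho/2)$-regular. With absolute constants,*
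$$\begin{aligned}
F(P_m^i)-F(P_m)&=-F'(P_m;z_i)/m+O\big(M/(\rho m)^2\big),\\
\operatorname{avg}_iF(P_m^i)-F(P_m)&=\frac{BF(P_m)}{m(m-1)}+O\big(M/(\rho m)^3\big),\\
\operatorname{avg}_iF^{[m-1]}(P_m^i)-F^{[m]}(P_m)&=O\big(M/(\rho^4m^3)\big).
\end{aligned}$$

*Proof.* For $\|\xi\|<\rho/2$, the direction $\delta_{z_i}-P_m-\xi$ has norm at most 3. Cauchy's estimates on discs of radius $\rho/6$ give the regularity claims.

Next, $P_m^i=P_m-(\delta_{z_i}-P_m)/(m-1)$, and these displacements average to zero. Taylor's formula gives the first two identities. Applied to $BF$, the second gives $\operatorname{avg}_iBF(P_m^i)=BF(P_m)+O(M/(\rho^4m^2))$. The third follows because $\frac1{m-1}-\frac1m=\frac1{m(m-1)}$. □

### Lossless Sparse KLR

Algorithm 1 fits KLR to a subsample of random size and corrects the result slightly. Given a parameter $K$, let $m_0=\lceil K/\lambda^2\rceil$. With $F=\sigma(y\psi)$, put
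$$c_m=\frac K{\lambda^4m^2},\qquad a_m=F^{[m]}-c_mF\qquad(m\ge m_0),$$
and set $c_{m_0-1}=1$ and $a_{m_0-1}=0$.

> **Algorithm 1** A lossless sparse classifier for KLR (**Sparse**)
>
> **Input:** the parameter $K$
>
> 1. Draw $N\ge m_0$ with $\Pr(N=m)=c_{m-1}-c_m$.
> 2. Receive $N$ examples.
>
> **Output:** $\widehat p(y|\mathbf x)=\big[a_N(P_N)-\operatorname{avg}_ia_{N-1}(P_N^i)\big]/(c_{N-1}-c_N)$

One subsample serves all test points, and $\widehat p$ depends on $\mathbf x$ only through the $N$ values $\kappa(\mathbf x_i,\mathbf x)$. It is computed from $N+1$ KLR fits and implicit differentiation of (1).

**Theorem 1.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. The output $\widehat p(\cdot|\mathbf x)$ is always a probability distribution, and $|\widehat p/p_{P_N}-1|\le K_0/K$. For all $P$, $\mathbf x$ and $y$,*
$$\mathrm E\,\widehat p(y|\mathbf x)=p_P(y|\mathbf x),\qquad \mathrm E N\le(K+3)/\lambda^2 .$$

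*Proof.* By Lemma 1 and (3), $F$ is $(2F(P_m),\lambda/64)$-regular. All errors in Lemma 2 are therefore proportional to $F=F(P_m)$, however small this probability is.

If $N=m_0$, then $c_{m_0}\le1/K$ and $BF/m_0=O(F/K)$, so $\widehat p=F(1+O(1/K))$. If $N=m>m_0$, the numerator of $\widehat p$ is
$$(c_{m-1}-c_m)F+O\Big(\frac F{\lambda^4m^3}\Big)+O\Big(\frac{c_{m-1}F}{\lambda^2m^2}\Big).$$
Since $\lambda^2m\ge K$, the last term is absorbed by the middle one. Since $c_{m-1}-c_m\ge2K/(\lambda^4m^3)$, we again get $\widehat p=F(1+O(1/K))$. In particular $\widehat p\ge0$. The functionals $a_m$ for the two labels sum to $1-c_m$, so the two values of $\widehat p$ sum to 1.

Each $P_m^i$ has the law of $P_{m-1}$. The expectation of $\widehat p$ therefore telescopes to $\lim_m\mathrm E\,a_m(P_m)$. This limit is $F(P)$, by Lemma 1(i) and bounded convergence. Finally, $\mathrm EN=m_0+\sum_{m\ge m_0}c_m\le(K+3)/\lambda^2$. □

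Theorem 1 lets a conservative learner draw its Bernoulli variable as if it already knew the optimum. Given a fresh example $(\mathbf x,y)$, set $Z=1$ with probability $\widehat p(-y|\mathbf x)$. By (1), the one-term classifier $Zy\kappa(\mathbf x,\cdot)/\lambda$ has expectation exactly $f_P$.

The next theorem shows that the bound is nearly tight and that it fails for the hinge loss.

**Theorem 2.** *(i) For the linear kernel on the unit disc and small $\lambda$, there are $P$ and $\mathbf x$ with the following property. Any learner whose output lies in $[0,1]$ and has mean $p_Q(1|\mathbf x)$ under every $Q$ has $\mathrm E_PN=\Omega\big(1/(\lambda^2\ln(1/\lambda))\big)$.*

*(ii) Replace $\ell$ by the hinge loss, and let $\lambda<1$ and $\kappa(\mathbf x,\mathbf x)=1$. Any learner whose output lies in $[0,1]$ and has mean $\sigma(f_Q(\mathbf x))$ under every $Q$ has $\sup_Q\mathrm E_QN=\infty$.*

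*Proof.* (i) Let $L=\ln(1/\lambda)$. Put mass $\alpha/2$ on each of $z_\pm=(-\frac12,\pm\frac12)$, and the rest on $(\frac1{2L},0)$. Choose $\alpha$ to solve
$$2\lambda L=(1-\alpha)\frac{\sigma(-1)}{2L}-\frac{\alpha\sigma(L)}2 .$$
Then $\alpha$ is of order $1/L$, and (1) gives $f_P=(2L,0)$. The matrix $H$ is diagonal, with $H_{22}=\lambda+\alpha\sigma'(L)/4\le5\lambda/4$.

At $\mathbf x=(0,1)$ we have $\psi(P)=0$ and $|\psi'(P;z_\pm)|\ge1/(5\lambda)$. Thus $V(P)\ge\alpha/(25\lambda^2)$. Draw a label from the learner's output and apply (2) with $Q_\theta$. The left side is $\theta^2V(P)^2/8+O(|\theta|^3)$. By (4), letting $\theta\to0$ gives $\mathrm E_PN\ge V(P)/4$.

(ii) Place all examples at $\mathbf x$, with $\Pr(y=1)=q\ge1/2$. The SVM score is $\min\{(2q-1)/\lambda,1\}$, which is not differentiable at $q=(1+\lambda)/2$.

Suppose that $\mathrm E_qN\le n$ for all $q$. The function $g_m(q)=\mathrm E_q[\widehat p\,\mathbf 1\{N=m\}]$ is a polynomial. Its derivative is $\mathrm E_q[\widehat p\,S_m\mathbf 1\{N=m\}]$, where $S_m$ is the derivative of the log-likelihood of the first $m$ labels. By Cauchy–Schwarz and Wald's second identity,
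$$\sum_{m>M}|g_m'(q)|\le\big(\mathrm E_qS_N^2\cdot\Pr\nolimits_q(N>M)\big)^{1/2}\le\frac n{\sqrt{Mq(1-q)}} .$$
So $\sum_mg_m$ is continuously differentiable on $(0,1)$, a contradiction. □

### Online Learning with an Exact Error Law

We now prescribe the whole law of the error $W-\psi(P)$, where $W$ is the learner's output. A bounded sample size cannot achieve this unless $\psi$ is constant. Indeed, along a segment of distributions, the law of $W$ would be a polynomial of bounded degree in the mixing weight. These laws would span a finite-dimensional space, whereas distinct translates of a probability law are linearly independent.

Fix a target variance $\eta\le1$. Densities in $w$ are taken with respect to $dw/\sqrt\eta$, and $|L|$ denotes the integral of $L$.

Consider nonnegative measurable functions $L_m(w;z_1,\dots,z_m)$, symmetric in the examples, with $L_0=0$. Let $\overline L_m$ be the average of $L_{m-1}$ over the $m$ leave-one-out samples. We call $(L_m)$ an *envelope* if, for every sample and every $w$,
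$$\overline L_m\le L_m\qquad\text{and}\qquad|L_m|\le1 .$$

> **Algorithm 2** An online learner with an exact error law (**Exact**)
>
> **Input:** an envelope $(L_m)$
>
> **For** $m=1,2,\dots$:
>
> 1. Receive the example $z_m$.
> 2. Stop with probability $(|L_m|-|\overline L_m|)/(1-|\overline L_m|)$, where $0/0=0$.
>
> **Output:** $W$ drawn from the density proportional to $L_m-\overline L_m$

**Lemma 3.** *Algorithm 2 satisfies $\Pr(N>m)=1-\mathrm E|L_m|$. Suppose that, for each $w$, $L_m(w)\to g_P(w)$ almost surely, where $g_P$ is a probability density. Then the algorithm stops almost surely, and $W$ has density $g_P$.*

*Proof.* Present a fixed list of $m$ examples in uniformly random order. We claim that the output on $\{N\le m\}$ has sub-density $L_m$. By induction, conditioning on the last example, the output on $\{N<m\}$ has sub-density $\overline L_m$. Round $m$ is thus reached with probability $1-|\overline L_m|$. Its rule ignores the order, so it contributes $L_m-\overline L_m$, which proves the claim.

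An iid sample is exchangeable, so its sub-density is $\mathrm EL_m$. By Fatou's lemma, the increasing limit is at least $g_P$. Its mass is at most 1, so it equals $g_P$ almost everywhere. □

Both of our envelopes have the same form. Fix $\varepsilon\in(0,1/8)$ and let $m_1=\lceil2\varepsilon/\eta\rceil$. We set
$$L_m=0\quad(m<m_1),\qquad L_m=\min\{\Lambda_m,\Gamma_m\}\quad(m\ge m_1).$$
The part $\Lambda_m$ is accurate but valid only locally, while $\Gamma_m$ is valid everywhere. To prove $\overline L_m\le L_m$, it suffices to show, for $m>m_1$, that
$$\overline\Gamma_m\le\Gamma_m\ \text{ everywhere},\qquad\overline\Lambda_m\le\Lambda_m\ \text{ wherever }\Lambda_m<\Gamma_m.\tag{5}$$

From now on, constants may depend on $\lambda$ and $\varepsilon$. The symbol $o(1)$ refers to $\eta\to0$ with all other parameters fixed, uniformly in the sample and in $m\ge m_1$. Define
$$u=\frac{w-\psi^{[m]}(P_m)}{\sqrt\eta},\qquad t=\frac{V(P_m)}{\eta m},\qquad\nu=\frac\varepsilon{\eta m},\qquad\vartheta=\frac1{\eta m^2}.$$
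Note that $\nu\le1/2$, $\vartheta=o(1)$ and $1/m\le\sqrt\vartheta$. A subscript $i$ marks the same quantity for the sample of size $m-1$ without $z_i$.

Lemma 2, applied to $\psi$, $B\psi$ and $V$, gives $u_i-u=O(\sqrt\vartheta)$ and $t_i-t=O(\vartheta)$. It also gives, up to errors $O(\vartheta^{3/2})$,
$$\operatorname{avg}_i(u_i-u)=0,\qquad\operatorname{avg}_i(u_i-u)^2=V(P_m)\vartheta,\qquad\operatorname{avg}_i(t_i-t)=V(P_m)\vartheta.\tag{6}$$
Deleting a random example thus acts like a step of Brownian motion.

Suppose that $g>0$ solves $\partial_tg+\frac12\partial_u^2g=0$, and let $1\le U\le\vartheta^{-1/2}$. Suppose also that $|\partial_u^jg|=O(U^j)\,g(u,t)$ for $j\le4$ on the rectangles between $(u,t)$ and $(u_i,t_i)$. Then Taylor's formula and (6) give
$$\frac{g(u_i,t_i)}{g(u,t)}=1+O(U\sqrt\vartheta),\qquad\operatorname{avg}_i\frac{g(u_i,t_i)}{g(u,t)}=1+O(U^3\vartheta^{3/2}).\tag{7}$$

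**Lemma 4.** *Let $0\le\Theta\le\lambda^{-2}$ be a functional with $\limsup_m\Theta(P_m)\le\Theta(P)$ almost surely. Suppose that for each $\varepsilon$ and all sufficiently small $\eta$, an envelope satisfies*
$$1-|L_m|\le\frac{12\varepsilon^2}{(\eta m)^2}\qquad\text{whenever}\qquad\eta m\ge\Theta(P_m)+\frac{7\varepsilon}{\lambda^2}.\tag{8}$$
*If $\varepsilon=\varepsilon(\eta)\to0$ slowly enough for these envelopes to exist, then $\limsup_{\eta\to0}\eta\,\mathrm E_PN\le\Theta(P)$ for every $P$.*

*Proof.* By Lemma 3, $\eta\,\mathrm EN$ is the expectation of $\eta\sum_{m\ge0}(1-|L_m|)$. The indices that meet the condition in (8) contribute at most $12\varepsilon$. The number of other indices, multiplied by $\eta$, is uniformly bounded. Almost surely its upper limit is at most $\Theta(P)$. The reverse Fatou lemma completes the proof. □

**Variance based approach.** The batch estimate $\psi(P_m)$ has asymptotic variance $V(P)/m$, which is the nonparametric information bound (Hable 2012; van der Vaart 1998, Chapter 25). Our first envelope matches this precision with an exact law.

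**Theorem 3.** *Let $\zeta_1$ be standard normal, and let $\zeta_2$ be an independent standard logistic variable. There is a function $\varepsilon(\eta)\to0$, depending only on $\lambda$, such that for all small $\eta$ an instance of Algorithm 2 satisfies, for every $P$,*
$$W\ \overset{d}{=}\ f_P(\mathbf x)+\sqrt\eta\,\big(\zeta_1+\varepsilon(\eta)\zeta_2\big).$$
*Moreover, $\limsup_{\eta\to0}\eta\,\mathrm E_PN\le V(P)$.*

*Proof.* For $0\le t\le1$, let $g(\cdot,t)$ be the density of $\sqrt{1-t}\,\zeta_1+\varepsilon\zeta_2$. Each derivative of the logistic density is bounded by a constant times the density, and its logarithm is Lipschitz. Hence (7) applies with $U=1$, and $g(u,t)/g(u,0)$ lies between two positive constants.

For a large constant $A$, define
$$\Lambda_m=g(u,t)\,e^{-\nu^2}\quad(+\infty\text{ if }t>1),\qquad\Gamma_m=g(u,0)\,e^{A(1-2\varepsilon-t-\nu)} .$$
By (6), the increments of $t+\nu$ are $O(\vartheta)$, and their average is at least $\varepsilon\vartheta-o(\vartheta)$. Therefore
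$$\overline\Gamma_m/\Gamma_m\le1+C\vartheta-A\varepsilon\vartheta+o(\vartheta),$$
with $C$ independent of $A$. This is at most 1 for large $A$ and small $\eta$.

For large $A$, we also have $\Gamma_m<\Lambda_m$ whenever $t>1-\varepsilon$. If $t\le1-\varepsilon$, then every $t_i<1$. Since $\nu_i^2-\nu^2\ge2\varepsilon^2/(\eta^2m^3)$, (7) gives
$$\ln(\overline\Lambda_m/\Lambda_m)\le\frac{C}{\eta^{3/2}m^3}-\frac{2\varepsilon^2}{\eta^2m^3}\le0$$
for small $\eta$. This proves (5). We have $|L_m|\le1$ because $|\Lambda_m|\le1$ when $t\le1$, and $|\Gamma_m|\le1$ otherwise.

The condition in (8) with $\Theta=V$ implies $t+\nu\le1-3\varepsilon$. For large $A$ this gives $L_m=\Lambda_m$, so $1-|L_m|\le\nu^2$. The condition holds for all large $m$, so $L_m(w)\to g((w-\psi(P))/\sqrt\eta,0)$ almost surely. Lemmas 1, 3 and 4 complete the proof. □

**Likelihood based approach.** Gaussian tails impose a further constraint. A sample typical of $P$ may have come from a distant $Q$, and the learner must make that event as unlikely as a Gaussian tail. This leads to our main result.

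**Theorem 4.** *For every $\eta>0$ there is a learner whose output satisfies*
$$W\sim\mathcal N\big(f_P(\mathbf x),\eta\big)\qquad\text{for every }P .$$
*These learners satisfy $\lim_{\eta\to0}\eta\,\mathrm E_PN=T(P)$ for every $P$. Conversely, any learner with this output law under all distributions has $\mathrm E_PN\ge T(P)/\eta$ for every $P$ and $\eta$.*

The constant $T(P)$ can be strictly larger than $V(P)$. For example, a point mass has $V=0$, while $T>0$ unless $\psi$ is constant. The proof needs two more lemmas.

**Lemma 5.** *We have $V\le T\le\lambda^{-2}$, and $\limsup_mT(P_m)\le T(P)$ almost surely.*

*Proof.* The first bound follows from (4). The second follows from Lemma 1(i) and Pinsker's inequality. For the last claim, fix $\gamma>0$ and a small $\delta>0$. Consider any $Q$ with $D=\mathrm{KL}(P_m\|Q)<\infty$.

Suppose first that $D\le\delta$, and put $J=\int\psi'(P_m;z)\,dQ$. By Pinsker's inequality and Lemma 1, $J=O(\sqrt D)$ and $\psi(Q)-\psi(P_m)=J+O(D)$. For small $\theta$, the variational formula for relative entropy gives
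$$D\ge\int\ln(1-\theta\psi')\,dP_m-\ln(1-\theta J)\ge\theta J-\tfrac12\theta^2\big(V(P_m)+\gamma\big).$$
For small $\delta$ we may take $\theta=J/(V(P_m)+\gamma)$, which gives $J^2\le2D(V(P_m)+\gamma)$. After decreasing $\delta$ again,
$$(\psi(Q)-\psi(P_m))^2\le2D\big(V(P_m)+2\gamma\big),$$
and $V(P_m)\to V(P)\le T(P)$.

Now suppose that $D>\delta$. Let $r$ be the density, with respect to $P_m$, of the part of $Q$ on the sample. Let $\Pi$ be a Markov kernel carrying $P_m$ to $P$ with mean displacement $d_m\to0$. For $M>1$, put
$$Q_0=\min\{r,M\}P_m,\qquad Q'=Q-Q_0+Q_0\Pi .$$
Then $d(Q,Q')\le Md_m$. Since $Q'\ge Q_0\Pi$, data processing gives
$$\mathrm{KL}(P\|Q')\le-\int\ln\min\{r,M\}\,dP_m\le D+1/M .$$
Hence $|\psi(Q)-\psi(P_m)|\le\sqrt{2T(P)(D+1/M)}+O(Md_m)$. Divide by $\sqrt{2D}\ge\sqrt{2\delta}$. The claim follows by letting $m\to\infty$, then $M\to\infty$, then $\gamma\to0$. □

We now build the global part of the envelope. Let $\beta=1-\varepsilon$ and $v_m=\eta-\varepsilon/m=\eta(1-\nu)$. Consider distributions
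$$Q=q_0R+\sum_{i\le m}q_i\delta_{z_i},$$
where $R$ is any distribution, $q_0\ge0$ and the other weights are positive. Give this representation the cost $I_m=-\sum_{i=1}^m\ln(mq_i)$. By data processing, $I_m\ge m\,\mathrm{KL}(P_m\|Q)$. Define
$$G_m(w)=\inf_{q,R}\ \exp\Big(-\frac{(w-\psi(Q))^2}{2v_m}+\beta I_m\Big).$$
This is an infimum of continuous functions, so it is measurable.

**Lemma 6.** *There is a constant $C_1$ such that $\overline G_m\le e^{C_1/m^2}G_m$ for small $\eta$ and all $m>m_1$.*

*Proof.* Fix $R$. The minimum over $q$ is attained, since $I_m\to\infty$ when a weight $q_i$ with $i\ge1$ tends to zero. At a minimizer $Q$, put $r_i=mq_i$ and $a=(w-\psi(Q))/v_m$. The derivative of the exponent in the direction $\delta_{z_i}-Q$ vanishes, so
$$a\,\psi'(Q;z_i)=\beta m\,(1/r_i-1).\tag{9}$$

Choose $M$ so that $(er)^\beta\le\beta r$ for $r\ge M$, and let $b_i=\min\{r_i,M\}$. For the sample without $z_i$, use
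$$Q_i=\frac{Q-(b_i/m)\delta_{z_i}}{1-b_i/m},$$
counting any weight left on $z_i$ as part of the arbitrary component. Its cost is
$$I_m+\ln r_i+(m-1)\ln\frac{m-b_i}{m-1}\le I_m+\ln r_i+1-b_i .$$

The inequality $-x^2/(2v)\le-ax+a^2v/2$ holds for all $x$, with equality at $x=av$. So the quadratic part of the exponent increases by at most
$$a\big(\psi(Q_i)-\psi(Q)\big)-\frac{\varepsilon a^2}{2m^2}\le\beta b_i\Big(1-\frac1{r_i}\Big)+\frac{C|a|-\varepsilon a^2/2}{m^2}.$$
Here we used Lemma 1 and (9). The last numerator is at most $C_1=C^2/(2\varepsilon)$.

Altogether, the exponent increases by at most $\beta(\ln r_i+1-b_i/r_i)+C_1/m^2$. The exponential of the first term is $r_i^\beta$ if $r_i\le M$, and at most $(er_i)^\beta$ otherwise. In both cases it is at most $1-\beta+\beta r_i$. Since $\operatorname{avg}_ir_i\le1$, averaging over $i$ and taking the infimum over $R$ proves the lemma. □

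*Proof of Theorem 4.* The lower bound is (2), whose left side equals $(\psi(P)-\psi(Q))^2/(2\eta)$. For the upper bound it suffices to treat small $\eta$, since independent Gaussian noise can be added to the output.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Put
$$U=\sqrt{1+u^2},\qquad s=\frac{U^2}{\eta m},\qquad\chi=\frac{s^2}{S^2}\exp\Big(\frac A{\eta m}-\frac A\varepsilon\Big),$$
and define
$$\Gamma_m=Ke^{-C_1/m}G_m,\qquad\Lambda_m=\begin{cases}\varphi_{1-t}(u)\,e^{-\chi}&\text{if }t\le1-\varepsilon/4\text{ and }s\le2S,\\+\infty&\text{otherwise.}\end{cases}$$
We choose the constants $A$ and $K$ first, then $S\ge1/\varepsilon$, and finally take $\eta$ small. Lemma 6 gives $\overline\Gamma_m\le\Gamma_m$. Call $\{t\le1-\varepsilon/2,\ s\le S\}$ the *inner region*.

*Step 1: $\overline\Lambda_m\le\Lambda_m$ in the inner region.* Here $U\sqrt\vartheta=\sqrt{s/m}=o(1)$ and $\chi\le1$. All leave-one-out values of $\Lambda$ are finite, and (7) applies to $\varphi_{1-t}(u)$. Direct expansion gives
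$$e^{\chi-\chi_i}=1-\chi\Big(\frac2m+A\vartheta+\frac{4u(u_i-u)}{U^2}\Big)+O(\chi\vartheta).$$
Multiply by the ratio in (7) and average. By (6) and (7), the term containing $u_i-u$ contributes $O(\chi\vartheta)$. Thus
$$\overline\Lambda_m/\Lambda_m\le1+\frac{CU^3}{\eta^{3/2}m^3}-\chi\Big(\frac1m+\frac{A\vartheta}2-C\vartheta\Big),$$
where $C$ does not depend on $A$ or $S$ once $\eta$ is small. Take $A=2C$. Since $\chi/m\ge e^{-A/\varepsilon}S^{-2}U^4/(\eta^2m^3)$, the right side is at most 1 for small $\eta$.

*Step 2: (8) holds with $\Theta=T$.* Let $k=T(P_m)/(\beta\eta m)$. The condition in (8) implies $\nu+k\le1-\varepsilon$, and Lemma 5 gives $t\le k$. Write $u'=(w-\psi(P_m))/\sqrt\eta=u+O(\sqrt\vartheta)$. For every $Q$ in the definition of $G_m$, the definition of $T$ and Cauchy–Schwarz give
$$\frac{(w-\psi(Q))^2}\eta\le\big(|u'|+\sqrt{2k\beta I_m}\big)^2\le(1-\nu)\Big(\frac{u'^2}{1-\nu-k}+2\beta I_m\Big).$$
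Hence $\ln G_m\ge-u'^2/(2(1-\nu-k))$.

Suppose that $s\le1/\varepsilon$. Then $u'^2=u^2+o(1)$ and $(\nu+k)u^2=O(1)$, so $G_m\ge c\,e^{-u^2/2}$ for a constant $c>0$. Also $\Lambda_m\le\varepsilon^{-1/2}e^{-u^2/2}$. A large $K$ therefore makes $L_m=\Lambda_m$ on $\{s\le1/\varepsilon\}$. It follows that
$$1-|L_m|\le\int\varphi_{1-t}(u)\big(\mathbf 1\{s>1/\varepsilon\}+\chi\big)\,du\le2\varepsilon^2\int\varphi_{1-t}(u)\,s^2\,du\le\frac{12\varepsilon^2}{(\eta m)^2}.$$
For fixed $w$, this also shows that $L_m=\Lambda_m$ for all large $m$. Thus $L_m(w)\to\varphi_1((w-\psi(P))/\sqrt\eta)$ almost surely.

*Step 3: $\Gamma_m\le\Lambda_m$ outside the inner region.* For $b^2=O(\eta m)$, use the weights $q_i=(1-b\sqrt\vartheta\,\psi'(P_m;z_i))/m$ in $G_m$. By (4), for every $u$,
$$\ln G_m\le-\frac{\big(u+bt+O(\sqrt\vartheta)\big)^2}{2(1-\nu)}+\frac{\beta b^2t}2+o(1).\tag{10}$$

First suppose that $t>1-\varepsilon/2$, so that $\eta m\le2/\lambda^2$. Take $b=\pm X$ with the sign of $u$, where $X$ is a positive constant. Since $t(t-\beta)\ge\varepsilon/4$, (10) gives $\ln G_m\le-u^2/2-\varepsilon X^2/8+o(1)$. As $X$ is arbitrary,
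$$\Gamma_m\le o(1)\,e^{-u^2/2}.\tag{11}$$
Wherever $\Lambda_m$ is finite in this case, $u$ is bounded, so $\Lambda_m$ is bounded below by a positive constant. Hence $\Gamma_m\le\Lambda_m$.

It remains to consider $t\le1-\varepsilon/2$ and $S<s\le2S$. Take $b=u/(1-t)$, so that $u+bt=b$. Then (10) gives
$$\ln G_m\le-\frac{u^2}{2(1-t)}-\frac{\nu u^2}2+o(1)\le-\frac{u^2}{2(1-t)}-\frac{\varepsilon S}2+1 .$$
Since $\chi\le4$, a large $S$ again gives $\Gamma_m\le\Lambda_m$. Together with Step 1, this proves (5).

*Step 4: $|L_m|\le1$.* For $t>1-\varepsilon/2$ this follows from (11). Otherwise, bound $L_m$ by $\Lambda_m$ on $\{s\le2S\}$ and by $\Gamma_m$ elsewhere. Taking $b=0$ in (10) gives $G_m\le2e^{-u^2/4}$. With $Y=S\eta m\ge2\varepsilon S$, we obtain
$$|L_m|\le\exp\big(-e^{-A/\varepsilon}/Y^2\big)+12Ke^{-Y/4},$$
which is at most 1 for large $S$.

Thus $(L_m)$ is an envelope. Step 2 and Lemma 3 show that $W$ is exactly $\mathcal N(\psi(P),\eta)$. Lemmas 4 and 5 give $\limsup_{\eta\to0}\eta\,\mathrm E_PN\le T(P)$, which matches the lower bound. □

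The proofs of Theorems 3 and 4 use KLR only through the boundedness of $\psi$ and Lemma 1. They therefore apply to any bounded functional that satisfies Lemma 1 with some finite constants, including the mean of a bounded variable.

## Conclusions

Randomizing the number of examples makes several approximate statements about KLR exact. Dense KLR is the average of sparse classifiers trained on small subsamples, which is impossible for the SVM. Its scores can be estimated with a known error law at no first-order cost. They can also be estimated with an exactly normal error, at the optimal cost $T(P)/\eta$.

The results have three limits. They concern the regularized solution $f_P$, which need not equal the true log-odds. Theorem 1 saves work on a data set of size $n$ only when $n\gg\lambda^{-2}$. Theorems 3 and 4 optimize the number of examples as $\eta\to0$ for fixed $\lambda$, and we prove no running-time bound for them.
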